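# Optimal (s, S, p) policies for inventory and pricing models with general risk preferences and unimodal single period value

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies infinite horizon inventory and pricing models with a fixed ordering cost and either backlogging or lost sales. Profits are evaluated recursively by a monotone, translation invariant operator that need not be concave, and demand may be zero or unbounded. We assume continuity conditions and a unimodal single period value whose top level sets are compact. A stationary (s, S, p) policy is then optimal, for the discounted and the long run average criteria, from every initial inventory up to a threshold that is at least S. Optimality extends to all initial inventories under a dominance condition in the discounted case and under a clearance condition in the average case. For bounded linear demand and convex costs, such a policy is discount optimal from all initial inventories in every instance if and only if the operator is concave.

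## 1 Introduction

The structural theory of inventory and pricing control was developed for a planner who maximizes expected profit. A planner who fears losses, or who distrusts the estimated demand distribution, uses a nonlinear criterion instead. Many such criteria are in use, and some, including value-at-risk, are not even concave. It is therefore natural to ask which properties of the criterion make a simple policy optimal.

Chen and Sun (2009) proved that a stationary (s, S, p) policy is optimal, under both the discounted and the long run average criteria, for worst case exponential utility. Their theorem extends Chen and Simchi-Levi (2004) and Chen et al. (2007), and it is the strongest infinite horizon result that we know for this problem with a nonlinear criterion. Its proof requires backlogging, convex holding costs, and demand that is linear in price, bounded, and bounded away from zero.

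In this paper the criterion is any monotone, translation invariant operator. Apart from continuity, our basic assumption is that the best single period value is a unimodal function of the stock level, with compact top level sets. The results are as follows.

1. A stationary (s, S, p) policy is optimal under either criterion from every initial inventory up to a level $\bar s\ge S$. From these states it also loses at most one fixed cost over any finite horizon.
2. Under a dominance condition, the policy is discount optimal from all states. For the expectation this is the condition of Huh and Janakiraman (2008). Chen and Sun asked whether that approach extends to nonlinear criteria. We show that it does, although the literal translation of the condition is insufficient.
3. Under a clearance condition, the policy is average optimal from all states, and we determine how the optimal average profit depends on the initial inventory. In the usual pricing model with bounded demand and quasi-convex holding costs, the condition holds for every operator.
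4. For bounded linear demand and convex costs, the discounted conclusion of Chen and Sun holds in every instance exactly when the operator is concave. We also prove their conjecture that, with bounded demand, their undiscounted consumption model reduces to a risk neutral, ambiguity averse one.

The main difficulty is that symmetric $k$-concavity, on which the earlier proof rests, is unavailable. Moreover, when demand can vanish, the average profit Bellman equation may have no solution that is bounded above, even for exponential utility. We work instead with bounded solutions of Bellman inequalities.

Several ingredients come from earlier work. For risk neutral models without pricing, unimodality was used by Veinott (1966), Zheng (1991), and Feinberg and Liang (2017). Feng and Chen (2011) treat the risk neutral average criterion with pricing. Our stopping problem adapts Zheng's use of a relaxed model with a bounded relative value function; Hu (2026) uses such a function for risk neutral finite horizon bounds. We calibrate its maximum to the fixed cost as Chen and Sun do, and we let the discount vanish as in Schäl (1993). Recursive criteria of the present kind appear in Ruszczyński (2010) and Shen et al. (2013). That risk sensitive average values can depend on transient initial states is known in general; see Jaśkiewicz (2007).

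Section 2 formulates the models, and Section 3 proves the main theorem and its consequences. The appendices contain two deferred proofs, examples, and concluding remarks.

## 2 Model formulations

We describe in turn the inventory system, the finite horizon criterion, and the infinite horizon problem.

### 2.1 Inventory and pricing system

In each period the planner observes the inventory $x$, orders up to a level $y\ge x$, and chooses $p$ from a compact metric space $\mathcal P$. We call $p$ the price, although it may include other sales levers. Ordering incurs the fixed cost $k\delta(y-x)$, where $k>0$ and $\delta$ is the indicator of $(0,\infty)$.

Demand $D(p)\ge0$ is a measurable function on an outcome space $\Omega$, and we suppress the outcome in the notation. The state space and the next inventory level are

$$\mathbb X=\mathbb R,\quad Z(y,p)=y-D(p)\qquad\text{or}\qquad \mathbb X=[0,\infty),\quad Z(y,p)=(y-D(p))^+,$$

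under backlogging and lost sales respectively. Write $\mathbb X_b=\{x\in\mathbb X:x\le b\}$.

The single period profit excluding the fixed cost is a measurable function $P(y,p)$ on $\Omega$. As in Chen and Sun, the linear ordering cost $c$ is absorbed into $P$. The main theorem assumes no particular form for $P$, but two special cases will recur.

- In the *standard model*, $\mathcal P=[\underline p,\bar p]$, demand is nonincreasing in $p$, and
$$P(y,p)=(p-c)\,(y-Z(y,p))-h(y-D(p)),$$
where the modified holding and shortage cost $h$ is continuous and quasi-convex.
- The *linear model* is the standard model with backlogging, with $D(p)=\beta-\alpha p$ for random $\alpha,\beta\ge0$, and with $h$ convex and $h(z)\to\infty$ as $|z|\to\infty$.

We say that *demand is bounded* if $D$ is bounded and is continuous in $p$ uniformly over $\Omega$. In the linear model the first property implies the second.

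### 2.2 Finite horizon model with general preferences

Let $\mathcal X$ be a convex set of real measurable functions on $\Omega$. Suppose that it contains $0$ and every $P(y,p)$, and that it is stable under the addition of bounded measurable functions. An *operator* is a map $\mathcal G:\mathcal X\to\mathbb R$ with $\mathcal G[0]=0$ such that

$$X\le Y\ \Rightarrow\ \mathcal G[X]\le\mathcal G[Y],\qquad \mathcal G[X+a]=\mathcal G[X]+a\quad(a\in\mathbb R).$$

These properties imply $|\mathcal G[X]-\mathcal G[Y]|\le\sup|X-Y|$. The operator of Chen and Sun is

$$\mathcal G^R_\Theta[X]=\inf_{f\in\Theta}\,-R\ln \mathbf E_f\,e^{-X/R},$$

where $\Theta$ is a set of probability distributions. We put $\mathcal G^\infty_\Theta[X]=\inf_{f\in\Theta}\mathbf E_fX$.

So that every policy has a value, we extend $\mathcal G$ to all extended real functions by $\mathcal G[X]=\sup\{\mathcal G[Y]:Y\in\mathcal X,\ Y\le X\}$. The extension remains monotone and translation invariant.

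For a discount factor $\gamma\in(0,1]$, define

$$Hv(y)=\sup_{p\in\mathcal P}\mathcal G[P(y,p)+\gamma v(Z(y,p))],\qquad \mathcal Tv(x)=\sup_{y\ge x}\{-k\delta(y-x)+Hv(y)\}.$$

Note that $Hv(y)$ depends only on the restriction of $v$ to $\mathbb X_y$. The optimal $T$-period value is $V_T=\mathcal T^T0$. A deterministic, possibly history dependent policy is evaluated by the same recursion, with its decisions in place of the suprema. By monotonicity its value is at most $V_T$.

A *stationary (s, S, p) policy* $\pi$, where $s\le S$, chooses $y=S$ if $x<s$ and $y=x$ otherwise, and then charges a price $p(y)$. We denote its one-step operator by $\mathcal T_\pi$ and its $T$-period value by $J_T=\mathcal T_\pi^T0$.

### 2.3 Infinite horizon criteria

For $\gamma<1$, we call $\pi$ *optimal at $x$* if $J_T(x)$ and $V_T(x)$ converge to the same finite limit. For $\gamma=1$, we require this of $J_T(x)/T$ and $V_T(x)/T$. These are the conclusions of Theorems 3.3 and 3.4 of Chen and Sun. Their horizon dependent risk tolerance is treated in Corollary 2.

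The single period value is

$$Q(y)=\sup_{p\in\mathcal P}\mathcal G[P(y,p)].$$

**Assumption 2.1** *(a) For every bounded continuous function $\phi$, the map $(y,p)\mapsto\mathcal G[P(y,p)+\phi(y,D(p))]$ is continuous.*

*(b) If $\gamma=1$, then $\mathcal G[P(y,p)+W_n]\downarrow\mathcal G[P(y,p)+W]$ whenever uniformly bounded measurable functions $W_n$ decrease to $W$.*

**Assumption 2.2** *The function $Q$ attains its maximum $Q^*$ at a point $y^*$, and $\{y:Q(y)\ge\mu\}$ is a compact interval for every $\mu\in[Q^*-k,Q^*]$.*

Assumption 2.1(b) holds for $\mathcal G_\Theta^R$, $R\le\infty$, by monotone convergence and an interchange of infima. Assumption 2.2 holds if $Q$ is continuous, quasi-concave, and tends to $-\infty$ as $|y|\to\infty$.

The next two conditions are needed only for large initial inventories.

**Condition D (dominance)** *For all $y^*\le x<y$, all $p$, and all bounded measurable $W\ge0$, there is a price $p'$ such that*

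$$Z(x,p')\le\max\{Z(y,p),y^*\}\quad\text{and}\quad \mathcal G[P(x,p')+W]\ge\min\{\mathcal G[P(y,p)+W],\,Q^*\}.$$

If $\mathcal G$ is an expectation, the case $W=0$ reads $\mathbf EP(x,p')\ge\mathbf EP(y,p)$ and implies all the other cases. Together with quasi-concavity of $Q$, this is the condition of Huh and Janakiraman (2008). For nonlinear $\mathcal G$ the case $W=0$ is not enough; see Example 3 in Appendix C.

For the average criterion, define

$$\sigma(y,p)=\sup_{M>0}\ \mathcal G\big[P(y,p)+M\min\{D(p),1\}\big]\in(-\infty,\infty].$$

This is the value of a period in which positive demand earns an arbitrarily large bonus. It measures how heavily the planner weighs the event that stock does not move.

**Condition C (clearance)** *There is a price $p^0$ such that $\sigma(y):=\sigma(y,p^0)$ is quasi-concave and $\sigma(y,p)\le\sigma(y)$ for all $y$ and $p$.*

Condition C holds with $\sigma\equiv\infty$ if demand is bounded away from zero at a single price. The following lemma gives further sufficient conditions.

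**Lemma 1** *(a) In the standard model with bounded demand, every operator satisfies Assumption 2.1(a) and Condition C, with $p^0=\underline p$ and*

$$\sigma(y)=\kappa-h(y),\qquad \kappa=\sup_{M>0}\mathcal G[M\min\{D(\underline p),1\}].\tag{1}$$

*(b) In the standard model with $\mathcal G=\mathcal G^R_\Theta$ and $R<\infty$, Condition C and (1) hold even if demand is unbounded. Here $\kappa=R\ln(1/q)\in[0,\infty]$, where*

$$q=\lim_{\eta\downarrow0}\ \sup_{f\in\Theta}f\{D(\underline p)\le\eta\}.$$

*(c) Let Assumption 2.1(a) hold and let $Q$ attain its maximum. Suppose that $\mathcal P$ is convex, $Z$ is convex in $(y,p)$, and $\mathcal G[P(y,p)+W]$ is quasi-concave in $(y,p)$ for every bounded measurable $W$. Then $Q$ is quasi-concave and Condition D holds. These convexity hypotheses are met in the linear model whenever $\mathcal G$ is concave.*

*(d) Let $\Omega\subseteq\mathbb R^n$ be closed, and let $P$ and $D$ be jointly continuous in the decisions and the outcome. Suppose that $R<\infty$, $\Theta$ is tight, and $\sup_{(y,p)\in K}e^{-P(y,p)/R}$ is uniformly integrable over $\Theta$ for every compact $K$. Then $\mathcal G^R_\Theta$ satisfies Assumption 2.1(a).*

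Proof. See Appendix A. ■

## 3 Structural policies in the infinite horizon

The main result is the following.

**Theorem 3.1** *Let $\gamma\in(0,1]$, and let Assumptions 2.1 and 2.2 hold. There are a constant $\lambda\in[Q^*-k,Q^*]$ and a stationary (s, S, p) policy with a Borel price rule such that $\{Q\ge\lambda\}=[s,\bar s]$ contains $S$ and the following statements hold.*

*(a) The policy is optimal at every $x\le\bar s$. Moreover, $0\le V_T(x)-J_T(x)\le\gamma^Tk$ for all such $x$ and all $T$.*

*(b) If $\gamma<1$ and Condition D holds, the policy is optimal at every $x$.*

*(c) If $\gamma=1$ and Condition C holds, the policy is optimal at every $x$, and the optimal average profit is*

$$g(x)=\min\Big\{\lambda,\ \sup_{y\ge x}\sigma(y)\Big\}.\tag{2}$$

We first solve a stopping problem and then treat the two criteria separately. Throughout, $\ell_T=1+\gamma+\dots+\gamma^{T-1}$.

### 3.1 Bellman inequalities

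**Lemma 2** *(a) If $w\ge-N$ and $\mathcal Tw\le w+\mu$ on $\mathbb X$, then $V_T\le w+\mu\ell_T+\gamma^TN$.*

*(b) Let $b\ge S$. If $w\le k$ and $\mathcal T_\pi w\ge w+\mu$ on $\mathbb X_b$, then $J_T\ge w+\mu\ell_T-\gamma^Tk$ on $\mathbb X_b$.*

Proof. Both operators are monotone, and adding a constant $a$ to the argument adds $\gamma a$ to the value. The policy $\pi$ never leaves $\mathbb X_b$. Now iterate, starting from $0\le w+N$ and from $0\ge w-k$ respectively. ■

In the next proposition the planner pays $\lambda$ per period, never orders, and may stop at any time at no cost.

**Proposition 1** *Let $\gamma<1$. There are a constant $\lambda\in[Q^*-k,\ Q^*-(1-\gamma)k]$ and a continuous function $u:\mathbb X\to[0,k]$ such that*

$$u=(Hu-\lambda)^+.\tag{3}$$

*With $[s,\bar s]=\{Q\ge\lambda\}$, we have:*

*(a) $u(x)=0$ for $x<s$;*

*(b) $u=Hu-\lambda$ on $[s,\bar s]$;*

*(c) $u(S)=k$ for some $S\in[s,\bar s]$.*

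Proof. If $v$ is bounded and continuous, then $Hv$ is continuous by Assumption 2.1(a) and the compactness of $\mathcal P$. Also $Hv\le Q^*+\gamma\sup v$. Thus $v\mapsto(Hv-\mu)^+$ is a $\gamma$-contraction of the bounded continuous functions.

Its fixed point $u_\mu\ge0$ satisfies $\|u_\mu-u_{\mu'}\|_\infty\le|\mu-\mu'|/(1-\gamma)$. We have $u_{Q^*}=0$. Since $u_\mu\ge Q-\mu$, we also have $\sup u_{Q^*-k}\ge k$. Hence $\sup u_\lambda=k$ for some $\lambda\in[Q^*-k,Q^*]$. Put $u=u_\lambda$. Taking suprema in (3) gives $k\le Q^*-\lambda+\gamma k$, which is the upper bound on $\lambda$.

For part (a), suppose that there are states below $s$, and let $m=\sup_{x<s}u(x)$. For $x<s$ we have $Hu(x)\le Q(x)+\gamma m<\lambda+\gamma m$. Therefore $m\le\gamma m$, and $m=0$.

Part (b) holds because $Hu\ge Q\ge\lambda$ on $[s,\bar s]$. Outside this compact interval, (3) gives $u\le\gamma k$. The supremum $k$ is therefore attained inside it, which proves part (c). ■

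We use the following selection theorem (Bertsekas and Shreve (1978), Proposition 7.33). An upper semicontinuous function on the product of a metric space and a compact metric space has a maximizer in the second variable that is a Borel function of the first.

### 3.2 Discounted case

**Proof of Theorem 3.1(a) for $\gamma<1$.** Take $\lambda,u,s,S$ from Proposition 1. For $y\in[s,\bar s]$, let $p(y)$ be a Borel maximizer in $Hu(y)$. Prices above $\bar s$ play no role in this part. Proposition 1 gives $\mathcal T_\pi u=u+\lambda$ on $\mathbb X_{\bar s}$.

By (3), $Hu\le u+\lambda$ everywhere. In particular, $-k+Hu(y)\le\lambda\le u(x)+\lambda$ for all $x$ and $y$. Hence $\mathcal Tu\le u+\lambda$ on $\mathbb X$, and Lemma 2 yields

$$u+\lambda\ell_T-\gamma^Tk\ \le\ J_T\ \le\ V_T\ \le\ u+\lambda\ell_T\qquad\text{on }\mathbb X_{\bar s}.\tag{4}$$

This proves the claim. ■

Above $\bar s$ the function $u$ may overstate the relative value, because stopping amounts to free disposal of stock. We therefore impose a large charge $N$ for stopping there. Let $v_N$ be the bounded continuous solution of

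$$v_N=u\ \text{ on }\mathbb X_{\bar s},\qquad v_N=\max\{-N,\ Hv_N-\lambda\}\ \text{ on }(\bar s,\infty).\tag{5}$$

To see that it exists, consider the bounded continuous functions $v\le u$ that agree with $u$ on $\mathbb X_{\bar s}$. The right side of (5) maps this closed set into itself, with continuity at $\bar s$ following from Proposition 1(b). It is also a contraction. Thus $v_N$ exists and $-N\le v_N\le k$.

**Lemma 3** *Under Condition D, $v_N(y)-v_N(x)\le k$ whenever $x\le y$.*

Proof. Write $v=v_N$, and let

$$\Delta=\max\Big\{k,\ \sup_{x\le y}\,[v(y)-v(x)]\Big\}<\infty.$$

It suffices to show that $v(y)-v(x)\le\max\{k,\gamma\Delta\}$ for all $x<y$, since this forces $\Delta=k$. The inequality is clear if $x\le\bar s$, where $v(x)\ge0$. It is also clear if $v(y)=-N$.

In the remaining case, $y^*\le\bar s<x<y$, and some price $p$ satisfies

$$v(y)+\lambda=\mathcal G[P(y,p)+\gamma v(Z)],\qquad Z=Z(y,p).$$

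Set $W=\gamma\,(v(Z)-v(y))^+$. Then $\mathcal G[P(y,p)+W]\ge\lambda+(1-\gamma)v(y)$. Proposition 1 also gives $Q^*\ge\lambda+(1-\gamma)k\ge\lambda+(1-\gamma)v(y)$. Condition D therefore provides a price $p'$ such that $Z'=Z(x,p')\le\max\{Z,y^*\}$ and

$$\mathcal G[P(x,p')+W]\ge\lambda+(1-\gamma)v(y).\tag{6}$$

We next compare continuation values outcome by outcome. If $Z'\le Z$, then $v(Z')\ge v(Z)-\Delta$ by the definition of $\Delta$. If $Z'\le y^*$, the same inequality follows from $v(Z')\ge0$ and $v(Z)\le k$. In either case $Z'\le y$, so $v(Z')\ge v(y)-\Delta$ as well. Hence

$$\gamma v(Z')\ge W+\gamma v(y)-\gamma\Delta.$$

Together with (5) and (6), this gives

$$v(x)\ge\mathcal G[P(x,p')+\gamma v(Z')]-\lambda\ge v(y)-\gamma\Delta.\qquad■$$

**Proof of Theorem 3.1(b).** By (3) and (5), $Hv_N\le v_N+\lambda$ everywhere. Lemma 3 then gives $\mathcal Tv_N\le v_N+\lambda$.

Fix $b>\bar s$, and put $B=\max_{[\bar s,b]}(\lambda-Q)>0$ and $m=\inf_{\mathbb X_b}v_N$. From (5), $m\ge\min\{0,-B+\gamma m\}$, so $m\ge-B/(1-\gamma)$. When $N>B/(1-\gamma)$, it follows that $v_N=Hv_N-\lambda$ on $(\bar s,b]$. By contraction, this equation and the values on $\mathbb X_{\bar s}$ determine $v_N$ on $\mathbb X_b$. There is thus a continuous function $v$ that coincides with $v_N$ on each $\mathbb X_b$ for all large $N$.

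For $y>\bar s$, let $p(y)$ be a Borel maximizer in $Hv(y)$. Then $\mathcal T_\pi v=v+\lambda$. For large $N$, Lemma 2 gives

$$v+\lambda\ell_T-\gamma^Tk\le J_T\le V_T\le v+\lambda\ell_T+\gamma^TN\qquad\text{on }\mathbb X_b.$$

Both values converge to $v+\lambda/(1-\gamma)$, and $b$ is arbitrary. ■

For the linear model we can now identify exactly which operators have the structure found by Chen and Sun.

**Theorem 3.2** *Let $\gamma<1$, and let $\mathcal G$ be an operator on the bounded measurable functions on $\Omega$. The following are equivalent.*

*(a) $\mathcal G$ is concave.*

*(b) In every linear model on $\Omega$ with bounded demand, and for every $k>0$, some stationary (s, S, p) policy is optimal at every $x$.*

Proof. Suppose that (a) holds. Bounded demand implies $Q(y)\to-\infty$ as $|y|\to\infty$. Lemma 1(a) and (c) then verify the hypotheses of Theorem 3.1(b). The converse is proved in Appendix B. ■

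### 3.3 Long run average case

Now let $\gamma=1$.

**Proof of Theorem 3.1(a) for $\gamma=1$.** Keeping $P$ fixed, apply Proposition 1 with discount factors $\gamma_n\uparrow1$ to obtain $\lambda_n,u_n,s_n,S_n$. The points $S_n$ lie in the compact set $\{Q\ge Q^*-k\}$. After passing to a subsequence, $\lambda_n\to\lambda$ and $S_n\to S$. Put $[s,\bar s]=\{Q\ge\lambda\}$. This interval contains $S$.

Define

$$w_m(x)=\sup_{n\ge m}\ \sup_{z\in\mathbb X}\{u_n(z)-m|z-x|\}.$$

The functions $w_m$ are continuous, take values in $[0,k]$, and satisfy $w_m\ge u_n$ for $n\ge m$. They decrease to an upper semicontinuous function $u$. Since $u_n(S_n)=k$ and $S_n\to S$, we have $u(S)=k$.

If $x<x'<s$, then $Q(x')<\lambda_n$ for large $n$, and $x'<y^*$. Thus $x'<s_n$, and $u_n$ vanishes on $\mathbb X_{x'}$ for large $n$. It follows that $u(x)=0$ for every $x<s$.

*Upper bound.* The inequality established in Section 3.2 for the discount factor $\gamma_n$ reads, in terms of the undiscounted operator,

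$$\mathcal T(\gamma_nu_n)\le u_n+\lambda_n\le\gamma_nu_n+\lambda_n+(1-\gamma_n)k.$$

By Lemma 2(a), $V_T\le w_m+T(\lambda_n+(1-\gamma_n)k)$ for $n\ge m$. Letting $n$ and then $m$ tend to infinity gives

$$V_T\le u+T\lambda\qquad\text{on }\mathbb X.\tag{7}$$

*Lower bound.* We claim that for every $y\in[s,\bar s]$ there is a price $p$ with

$$\mathcal G[P(y,p)+u(Z(y,p))]\ge u(y)+\lambda.\tag{8}$$

If $u(y)=0$, take a price that attains $Q(y)$. Otherwise choose $n_j\ge j$ and $y_j$ with

$$u_{n_j}(y_j)-j|y_j-y|\ge u(y)-1/j.$$

Then $y_j\to y$, and $u_{n_j}(y_j)>0$ for large $j$. For such $j$, let $p_j$ attain the maximum over prices in (3) for $u_{n_j}$ at $y_j$. Whenever $j\ge m$,

$$u(y)-1/j+\lambda_{n_j}\le\mathcal G[P(y_j,p_j)+w_m(Z(y_j,p_j))].$$

Pass to a subsequence along which $p_j\to p$. Let $j\to\infty$ using Assumption 2.1(a), and then let $m\to\infty$ using Assumption 2.1(b). This proves (8).

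The left side of (8) is a decreasing limit of continuous functions of $(y,p)$, so it has a Borel maximizer $p(y)$. Since $u(S)=k$ and $u=0$ below $s$, the resulting policy satisfies $\mathcal T_\pi u\ge u+\lambda$ on $\mathbb X_{\bar s}$. Lemma 2(b) and (7) now give (4) with $\gamma=1$. ■

**Lemma 4** *Under Condition C, $V_T(x)\le T\sup_{y\ge x}\sigma(y)$ for all $x$ and all $T\ge1$.*

Proof. We first check by induction that $V_t$ is continuous, is at most $tQ^*$, and is bounded on each $\mathbb X_b$. Suppose that this holds for $t$. Applying Assumption 2.1(a) to $V_t(\min\{\cdot,b\})$ shows that $HV_t$ is continuous, and $HV_t\le(t+1)Q^*$. Therefore

$$V_{t+1}(x)=\max\Big\{HV_t(x),\ -k+\sup_{y\ge x}HV_t(y)\Big\}$$

is continuous, is at most $(t+1)Q^*$, and is at least $HV_t(b)-k$ on $\mathbb X_b$.

Hence $U_t(x)=\sup_{y\ge x}V_t(y)$ is continuous, nonincreasing, and bounded above. Fix $x$, $t$, and $\varepsilon>0$. By continuity at $x$ and the upper bound, there is an $M>0$ such that

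$$U_t(z)\le U_t(x)+\varepsilon+M\min\{(x-z)^+,1\}\qquad\text{for all }z\in\mathbb X.$$

For $y\ge x$ we have $(x-Z(y,p))^+\le D(p)$. Consequently,

$$\mathcal G[P(y,p)+V_t(Z(y,p))]\le U_t(x)+\varepsilon+\sigma(y).$$

Taking suprema and letting $\varepsilon\downarrow0$ gives $U_{t+1}(x)\le U_t(x)+\sup_{y\ge x}\sigma(y)$. Since $U_0=0$, the lemma follows. ■

**Proof of Theorem 3.1(c).** Complete the policy by setting $p(y)=p^0$ for $y>\bar s$. Since $\sigma(\bar s)\ge Q(\bar s)\ge\lambda$, formula (2) equals $\lambda$ on $\mathbb X_{\bar s}$, where (4) applies. So fix $x>\bar s$. By (7) and Lemma 4,

$$\limsup_{T\to\infty}V_T(x)/T\le g(x).$$

Let $\mu<g(x)$. Then $\sigma(\bar s)>\mu$, and $\sigma(y)>\mu$ for some $y\ge x$. By quasi-concavity, $\sigma>\mu$ on $[\bar s,x]$. The functions of $z$ whose supremum defines $\sigma(z)$ are continuous and increase with $M$. By compactness, a single $M$ satisfies

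$$\mathcal G[P(z,p^0)+M\min\{D(p^0),1\}]>\mu\qquad\text{for all }z\in[\bar s,x].\tag{9}$$

Define $w=u$ on $\mathbb X_{\bar s}$ and $w(z)=-M(1+z-\bar s)$ for $z\in(\bar s,x]$. Take $z\in(\bar s,x]$ and write $Z=Z(z,p^0)$. If $Z\le\bar s$, then $w(Z)-w(z)\ge M$. Otherwise $Z=z-D(p^0)$, and $w(Z)-w(z)=MD(p^0)$.

By (9), $\mathcal T_\pi w\ge w+\mu$ on $(\bar s,x]$. The same inequality holds on $\mathbb X_{\bar s}$ because $\lambda>\mu$. Lemma 2(b) gives $\liminf_TJ_T(x)/T\ge\mu$. Letting $\mu\uparrow g(x)$ completes the proof. ■

### 3.4 Worst case exponential utility

We now return to the model of Chen and Sun. The first corollary removes both of their bounds on demand.

**Corollary 1** *Consider the linear model with $\mathcal G=\mathcal G_\Theta^R$ and $R<\infty$. Suppose that Assumption 2.1(a) holds and that $Q(y)\to-\infty$ as $|y|\to\infty$. Under either criterion, a stationary (s, S, p) policy is optimal at every $x$. For $\gamma=1$, with $q$ as in Lemma 1(b),*

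$$g(x)=\min\Big\{\lambda,\ R\ln(1/q)-\min_{y\ge x}h(y)\Big\}.$$

*If $\gamma=1$ and $q>0$, the Bellman equation $\phi+\mu=\mathcal T\phi$ has no real valued solution with $\phi$ bounded above.*

Proof. The first two claims follow from Theorem 3.1 and Lemma 1(b) and (c). A solution with $\phi\le B$ would give $\phi+T\mu=\mathcal T^T\phi\le V_T+B$, and hence $\mu\le g(x)$ for every $x$. But $g(x)\to-\infty$ as $x\to\infty$ when $q>0$. ■

Footnote 1 of Chen and Sun (2009) states that their proof carries over when demand can be zero with probability bounded away from one. That proof produces a constant average profit and a Bellman solution bounded above by $k$. Corollary 1 shows that neither exists when $q>0$, although the policy structure survives.

Their consumption model uses the risk tolerance $R_t=\rho(1+\gamma+\dots+\gamma^t)$, with $\rho>0$, when $t$ periods remain. Let $\hat V_T$ and $\hat J_T$ be the values defined by the operators $\mathcal G_\Theta^{R_t}$, and let $R_\infty=\lim_tR_t$. For $\gamma<1$, the next corollary recovers their discounted theorem without a lower bound on demand. For $\gamma=1$, where $R_\infty=\infty$, it proves the conjecture in their Section 2.3.

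**Corollary 2** *Consider the linear model with bounded demand and $\gamma\in(0,1]$. The policy given by Theorem 3.1 for $\mathcal G_\Theta^{R_\infty}$ is optimal at every $x$ in the consumption model, and the two models have the same limiting value. If $\gamma=1$ and $x\le\bar s$, both $\hat V_T(x)$ and $\hat J_T(x)$ equal $T\lambda+O(\log T)$.*

Proof. Let $X$ take values in an interval of length $L$, and put $\Lambda(\theta)=\ln\mathbf E_fe^{-\theta X}$. Since $\Lambda''$ is a variance of $X$, it lies in $[0,L^2/4]$. Thus

$$\frac{d}{d\theta}\frac{\Lambda(\theta)}{\theta}=\frac1{\theta^2}\int_0^\theta t\,\Lambda''(t)\,dt\in[0,L^2/8].$$

Integrating and taking infima over $f$, we obtain

$$0\le\mathcal G^{R_\infty}_\Theta[X]-\mathcal G^{R_t}_\Theta[X]\le\varepsilon_t:=\frac{L^2}8\Big(\frac1{R_t}-\frac1{R_\infty}\Big).\tag{10}$$

In particular, $\hat J_T\le\hat V_T\le V_T$.

By Lemma 1, $\mathcal G_\Theta^{R_\infty}$ satisfies all the hypotheses of Theorem 3.1. Each lower bound in its proof came from a bounded Borel function $w\le k$ with $\mathcal T_\pi w\ge w+\mu$ on some $\mathbb X_b$. On this set the policy uses only levels $y\in[s,b]$, so one value of $L$ serves for all the variables $P+\gamma w(Z)$ that occur. Repeating the induction of Lemma 2(b) with (10) gives

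$$\hat J_T\ge w+\mu\ell_T-\gamma^Tk-\sum_{t=1}^T\gamma^{T-t}\varepsilon_t\qquad\text{on }\mathbb X_b.$$

The sum tends to zero if $\gamma<1$, and it is $O(\log T)$ if $\gamma=1$. The limiting lower bounds are therefore unchanged. Taking $w=u$ and $\mu=\lambda$, and using (7), gives the last claim. ■

## Appendix

### A Proof of Lemma 1

Write $m_p=\min\{D(p),1\}$ and $\kappa(p)=\sup_{M>0}\mathcal G[Mm_p]$.

(a) The variable $P(y,p)+\phi(y,D(p))$ is continuous in $(y,p)$ in the supremum norm, which gives Assumption 2.1(a). Fix $y$, $p$, and $\varepsilon>0$. The profit is bounded and tends to $-h(y)$ as demand tends to zero. Hence $|P(y,p)+h(y)|\le\varepsilon+Lm_p$ for some $L$, and

$$\mathcal G[(M-L)m_p]-\varepsilon\le\mathcal G[P(y,p)+Mm_p]+h(y)\le\mathcal G[(M+L)m_p]+\varepsilon.$$

It follows that $\sigma(y,p)=\kappa(p)-h(y)$. Since $m_p\le m_{\underline p}$ and $h$ is quasi-convex, Condition C holds.

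(b) Given $\varepsilon>0$, choose $\eta\in(0,1)$ such that $|P(y,p)+h(y)|\le\varepsilon$ on $\{D(p)\le\eta\}$. The complementary event contributes at most $e^{-M\eta/R}\sup_f\mathbf E_fe^{-P/R}$ to $\mathbf E_fe^{-(P+Mm_p)/R}$, and at most $e^{-M\eta/R}$ to $\mathbf E_fe^{-Mm_p/R}$. Both contributions vanish uniformly in $f$ as $M\to\infty$, because $\mathcal G[P(y,p)]$ is finite. Letting $\varepsilon\downarrow0$, we again obtain $\sigma(y,p)=\kappa(p)-h(y)$, and hence Condition C.

For every $\eta\in(0,1)$,

$$e^{-M\eta/R}f\{D(p)\le\eta\}\le\mathbf E_fe^{-Mm_p/R}\le f\{D(p)\le\eta\}+e^{-M\eta/R}.$$

Put $p=\underline p$ and take suprema over $f$. Letting $\eta\downarrow0$ first in the left inequality, and $M\to\infty$ first in the right one, gives $e^{-\kappa/R}=q$.

(c) Maximization over a convex set preserves quasi-concavity, so $Q$ is quasi-concave. Let $p^*$ attain $Q(y^*)$. Write $x=ty^*+(1-t)y$ and take $p'=tp^*+(1-t)p$. Convexity of $Z$ and $Z(y^*,p^*)\le y^*$ give the first inequality of Condition D. Quasi-concavity and $\mathcal G[P(y^*,p^*)+W]\ge Q^*$ give the second. In the linear model $Z$ is affine and $P$ is concave in $(y,p)$, so $\mathcal G[P+W]$ is concave whenever $\mathcal G$ is.

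(d) Let $(y,p)$ range over a compact set. Tightness and uniform integrability give a compact set of outcomes whose complement contributes uniformly little to $\mathbf E_fe^{-(P+\phi)/R}$. On the product of the two compact sets the integrand is uniformly continuous. These expectations are therefore bounded and equicontinuous in $(y,p)$. Their supremum over $f$ is continuous and positive, so its logarithm is continuous. ■

### B Necessity of concavity in Theorem 3.2

Suppose that $\mathcal G$ is not concave. We build a linear model in which $Q$ has a valley to the right of its maximum.

Along some segment $X_t=(1-t)X+tY$ of bounded functions, the continuous function $\psi(t)=\mathcal G[X_t]$ falls below its chord. Restrict to the closure of a maximal open interval on which it does so, and subtract constants from the two endpoints. We may then assume that $\psi(0)=\psi(1)=0$ and that $\psi<0$ on $(0,1)$. Put $\theta=-\psi(1/2)$ and replace $Y$ by $Y-\theta$. Now

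$$\psi(0)=0,\qquad\psi(1/2)=-3\theta/2,\qquad\psi(1)=-\theta,\qquad\psi(t)\le-\theta t.$$

Let $N$ bound $|X|$ and $|Y|$. Then $\psi$ is $2N$-Lipschitz and $\theta\le2N$.

Choose $C\ge2N$ and then $K\ge2C+N$ so large that $2N^2/C+C(C+N)/K\le\theta/8$. For $t\in[0,1]$, set

$$c=0,\qquad p=1-Ct/K,\qquad D(p)=K+Ct+X_t,\qquad h(z)=2N|z|/C.$$

Demand is bounded, bounded away from zero, and affine and nonincreasing in $p>0$. This is therefore a linear model. For $y=K+C\tau$,

$$P(y,p)=K+X_t-\frac{Ct}{K}(Ct+X_t)-2N\,|\tau-t-X_t/C|.$$

Hence $|Q(y)-K-\bar\psi(\tau)|\le\theta/8$, where $\bar\psi(\tau)=\max_{t\in[0,1]}\{\psi(t)-2N|\tau-t|\}$. We have $\bar\psi=\psi$ on $[0,1]$, and $\bar\psi(\tau)\le-\theta|\tau|$ for all $\tau$. With $x_1=K+C/2$ and $x_2=K+C$, it follows that

$$|y^*-K|\le C/4,\qquad Q(x_2)\ge Q(x_1)+\theta/4,\qquad \sup_{y\ge x_1}Q(y)\le Q^*-\theta/4.$$

In addition, $Z(x_2,p)\le C+N\le y^*$ for every $p$.

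Take $k<(1-\gamma)\theta/4$. We always have $V_T\le Q^*\ell_T$. Ordering up to $y^*$ in every period shows that $V_T\ge(Q^*-k)\ell_T$ on $\mathbb X_{y^*}$. Now consider any stationary (s, S, p) policy.

- Suppose that it does not order at $x_1$. Its limiting value there is at most $Q(x_1)+\gamma Q^*/(1-\gamma)$. Ordering up to $x_2$ achieves at least $Q(x_2)+(\gamma Q^*-k)/(1-\gamma)$, which is strictly larger.
- Suppose that it orders at $x_1$. Then it also orders from $y^*<x_1$ up to $S\ge x_1$. Its limiting value at $y^*$ is at most $Q^*/(1-\gamma)-\theta/4$, which is strictly less than $(Q^*-k)/(1-\gamma)$.

In neither case is the policy optimal at every state. ■

### C Examples

The first two examples are standard models with bounded demand that lie outside the concave setting. Their operators satisfy Assumption 2.1(b) by monotone convergence, and we verify Assumption 2.2. By Lemma 1(a) and Theorem 3.1, each then has a stationary (s, S, p) policy that is average optimal at every state, and one that is discount optimal at every $x\le\bar s$. We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

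**Example 1 (value-at-risk).** Fix the price at some $p\ge c$. Let demand have a log-concave density with bounded support, and let $h$ be convex with $h(z)\to\infty$ as $|z|\to\infty$. For $a\in(0,1)$, take the nonconcave operator

$$\mathcal G[X]=\sup\{\mu:\Pr(X\ge\mu)\ge a\}.$$

Under backlogging or lost sales, $P$ is jointly concave in $y$ and the realized demand. Thus $\Pr(P(y,p)\ge\mu)$ is log-concave in $y$. It follows that $\{Q\ge\mu\}=\{y:\Pr(P(y,p)\ge\mu)\ge a\}$ is an interval. It is compact because $Q$ is continuous and tends to $-\infty$.

**Example 2 (pricing with lost sales and worst case CVaR).** Let sales be lost, let $h(z)=h_0z^+$ with $h_0>0$, and let $D(p)=d(p)\,\omega$. Here $\omega$ lies in a compact subinterval of $(0,\infty)$, and $d$ is continuous, positive, and strictly decreasing. Assume that $r=p-c+h_0$ is positive and that $\ln r$ is concave in $\ln d$, as it is for linear and exponential demand curves. Related elasticity conditions appear in the risk neutral work of Song et al. (2009).

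Let $\mathcal G[X]$ be the infimum, over an arbitrary family of log-concave densities for $\omega$, of the mean of the lowest fraction $a\in(0,1]$ of the values of $X$. By positive homogeneity,

$$Q(y)=F(y)-h_0y,\qquad F(y)=\max_p\ r\,d\,A(y/d),\qquad A(z)=\mathcal G[\min\{z,\omega\}].$$

For a single density, $A(e^\xi)=\int_{-\infty}^\xi\bar\Phi(e^t)e^t\,dt$, where $\bar\Phi$ is the survival function of $\omega$ conditioned to lie below its $a$-quantile. Since $\bar\Phi$ is log-concave and nonincreasing, the integrand is log-concave, and so is $A(e^\xi)$. An infimum over densities preserves this property.

By partial maximization, $\chi(\xi)=\ln F(e^\xi)$ is concave. Moreover, $F$ is nondecreasing and $F(y)/y$ is nonincreasing, because $A$ has these properties. The right derivative $F'(y)=(F(y)/y)\,\chi'(\ln y)$ is thus a product of nonnegative nonincreasing functions. Hence $Q$ is concave. It tends to $-\infty$ because $F$ is bounded.

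**Example 3 (the perturbation $W$ in Condition D cannot be dropped).** Take two outcomes, $\mathcal G[X]=\min\{X_1,X_2\}$, a single price, backlogging, $\gamma=1/2$, and $k=1/4$. Let

$$D_1=4,\qquad D_2=0,\qquad P_1(y)=-|y|,\qquad P_2(y)=-|y|+2(y-2)^+.$$

Then $Q(y)=-|y|$. Assumptions 2.1 and 2.2 hold, and so does the case $W=0$ of Condition D.

Consider the policy that orders up to $0$ from negative levels, orders from $2$ up to $3$, and otherwise does nothing. Its value $J$ is at least $-1/2$ on $\mathbb X_0$. From

$$J(3)=\min\{-3+J(-1)/2,\ -1+J(3)/2\}$$

we obtain $J(3)\ge-13/4$, and so $J(2)\ge-7/2$.

A stationary policy that does not order at $2$ earns at most $-4$ there. An (s, S) policy that orders at $2$ also orders from $0$ up to $S\ge2$, so it earns less than $-2$ at $0$. No stationary (s, S) policy is optimal at every state.

### D Concluding remarks

Under the continuity and level set assumptions of Section 2, unimodality of the single period value determines the policy structure on all states that are visited after the first order. The other conditions concern only the depletion of a large initial stock. In the discounted case Example 3 shows that some further condition is needed there. In the average case an initial surplus can lower the profit rate permanently, by the amount given in (2).

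Two limitations remain. Conditions C and D are sufficient, and we do not claim that they are necessary in a given model. In addition, our criteria are recursive, which corresponds to rectangular ambiguity. The results do not cover an adversary who must use the same demand distribution in every period.
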